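# The Limits of Hunt-and-test: Rejecting a Regression Model Without Finding a Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model is misspecified exactly when its residuals correlate with some function of the covariates. The debiased score test of Dhawan, Guo and Shah learns such a function on one part of the data and checks it on another. We show that learning the function, even weakly, can take far more data than rejecting the model. For testing additivity of the conditional mean of a bounded response, we construct rough alternatives with uniform covariates and conditional densities at most 16. A test with finite-sample level detects them from $n$ observations, while every hunting algorithm needs $n^{2-o(1)}$. When the densities may be as large as $M\ge n^8$, hunting can need order $n^2\log M$ observations, so without a density bound the loss is unbounded. Conversely, $O(n^2\log M)$ observations suffice for hunting, for any linear model class and any finite class of alternatives. This converse assumes bounded responses and null fits, conditional variances bounded below, a null fit estimable faster than the fourth-root rate, and a competing test valid for all bounded error laws. The tests behind the lower bounds use inequalities that the null imposes on the shape of the conditional distribution. One of them is a Bell inequality.

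## 1 Introduction

A common way to criticise a regression model is to predict its residuals. At the population level nothing is lost by doing so, since the model fails if and only if its residuals have nonzero conditional mean. In finite samples the prediction need not be accurate either: a correlation slightly above the sampling noise is enough to reject. One might therefore expect that any detectable misspecification can be exposed by a sufficiently good learning algorithm, at a modest cost in sample size. We show that this is false, and determine how large the cost can be.

We work in the framework of the debiased score test (DST) of Dhawan, Guo and Shah (2026), with squared loss. Let $D=(X,Y)\sim P$, and let $\mathcal F$ be a vector space of functions, closed in $L^2(P_X)$. Write $f_P^*$ for the least squares projection of $Y$ onto $\mathcal F$, and set

$$\varepsilon=Y-f_P^*(X),\qquad s_P(X)=\mathbb E_P(\varepsilon\mid X),\qquad \tau_P=\mathbb E_P\,s_P(X)^2 .$$

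The null hypothesis is $\tau_P=0$. A *hunter* is any algorithm, possibly randomised, that maps a sample to a square integrable function $\hat h$. For a function $h$, let $m_h$ be its projection onto $\mathcal F$, put $\xi=h-m_h$, and define

$$\Lambda_P(h)=\frac{\mathbb E_P\{\varepsilon\,\xi(X)\}}{\sqrt{\operatorname{Var}_P\{\varepsilon\,\xi(X)\}}},\qquad 0/0:=0. \tag{1}$$

With $N$ observations in each split, Theorem 1 of Dhawan et al. shows, under rate and moment conditions, that the DST statistic is

$$Z_N+\{1+o_P(1)\}\sqrt N\,\Lambda_P(\hat h),$$

where $Z_N$ is asymptotically standard Gaussian. Their Corollary 2 deduces power when $\hat h$ is sufficiently correlated with $s_P$. This leaves open whether another test can have power where no hunter achieves such a correlation.

Suppose some test detects every member of a class of alternatives from $n$ observations. The table gives the sample size that may be needed to make the shift $\sqrt N\Lambda_P(\hat h)$ non-negligible. The lower bounds concern testing additivity in two covariates. The upper bounds hold under the conditions of Theorem 3.

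| Law of $Y\in[-1,1]$ given $X$ | Necessary for some class | Always sufficient |
|---|---|---|
| $2r+4$ values, $r$ fixed | $n^{2r/(r+1)}$ | $n^2$ |
| density at most 16 | $n^2e^{-C\sqrt{\log n}}$ | $n^2$ |
| density at most $M$, with $M\ge n^8$ | $n^2\log M$ | $n^2\log M$ |

In the lower bounds the hunter knows $f_P^*$, the covariate law and the class of alternatives, and has unlimited computing power. The gap therefore does not come from nuisance estimation. It arises because a mean-zero error must take both signs. The data can contradict this requirement long before they reveal which sign is missing at a new covariate value.

Section 2 describes the alternatives and the tests that detect them. Section 3 states the lower bounds and the converse, and Section 4 discusses their scope. All proofs are in the appendices.

### 1.1 Related work

Selecting a test on one part of the data goes back to Moran (1973) and Cox (1975); see Guo and Shah (2025) for a modern treatment. Such tests are often inadmissible (Fithian, Sun and Taylor, 2014; Jacobovic, 2021). Nevertheless, they attain minimax rates, sometimes up to logarithms, in many specific problems. Examples are given by Kim and Ramdas (2024), by Gerber, Han and Polyanskiy (2023), and by Lundborg et al. (2024), whose projected covariance measure is a special case of the DST. We are not aware of an earlier polynomial separation that holds for every hunter with the nuisance functions known.

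For binary labels, hybrid arguments turn tests into weak predictors (Yao, 1982; Vadhan, 2017; Kothari and Livni, 2018). Our examples use the additional information in a non-binary response. They also differ from the familiar gap between detecting a signal and estimating it accurately (for a recent instance, see Aimoldin et al., 2026), because a hunter needs only a correlation of order $N^{-1/2}$. Ramdas et al. (2022) show that test supermartingales are powerless for testing exchangeability. Corollary 1 is a quantitative separation of a similar kind for a conditional mean.

Several ingredients are borrowed. Collision statistics are standard in distribution testing (Goldreich and Ron, 2000), and testable inequalities for latent-variable models are familiar from Pearl (1995). Our first construction uses bounded functions orthogonal to low-degree polynomials, as in Dachman-Soled et al. (2015) and Bogdanov et al. (2016). The second uses the Bell inequality of Clauser et al. (1969) and the correlations of Popescu and Rohrlich (1994), encoded by a bilinear device like that of Blom (1984). The first step of our converse is the entropy argument of Montanari (2008), Raghavendra and Tan (2012) and Brandão and Harrow (2013).

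## 2 Testing without a direction

In this section $X=(X_1,X_2)\in[0,1]^2$, $Y\in[-1,1]$, and $\mathcal F$ consists of the additive functions $f_1(x_1)+f_2(x_2)$. Fix $\alpha\in(0,1)$ and $L>0$. Let $\mathcal P_0$ contain every distribution with an additive regression function for which

- the regression function is $L$-Lipschitz and the covariate law is arbitrary, or
- the covariates are uniform and the additive components are arbitrary.

For a finite family $\mathcal A=(P_\theta)_{\theta\in\Theta}$, we measure the best achievable shift by

$$\mathcal S_N(\mathcal A)=\sup_{\hat h}\ \frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb E_{P_\theta}\{N\Lambda_{P_\theta}(\hat h)^2\},$$

where the supremum is over hunters using $N$ observations.

### 2.1 Labels

Fix $J$ with $\sqrt2L2^{-J}\le1/40$. Let $V$ be a finite binary string whose $j$th entry is the sum modulo 2 of the $(J+j)$th binary digits of $X_1$ and $X_2$. Each construction uses as many digits as it needs. When $X$ is uniform, $V$ is uniform. It is then independent, separately, of $X_1$, of $X_2$, and of the dyadic square of side $2^{-J}$ containing $X$.

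Let $E=[1/2,5/8]\cup[7/8,1]$. Partition $E$ into finitely many sets of equal length, each symmetric about $3/4$. Partition $-E$ similarly about $-3/4$, possibly into a different number of sets. We call these sets *labels*. Write $W$ for the label containing $Y$ and $S$ for its sign.

A *labelled alternative* is generated as follows. Draw $X$ uniformly. Draw $W$ from a law that depends only on $V$ and satisfies $\mathbb ES=0$. Then draw $Y$ uniformly on $W$. In the *discrete version*, $Y$ is instead uniform on a fixed symmetric pair of points of $W$. Writing $\sigma(V)=\mathbb E(S\mid V)$, in either case

$$f_P^*=0,\qquad s_P(X)=\tfrac34\sigma(V),\qquad \operatorname{Var}_P(Y\mid X)\ge\tfrac1{64}. \tag{2}$$

In particular, Assumptions 1–4 of Dhawan et al. hold with absolute constants.

Call a law of $(V,W)$ *balanced* if $|\mathbb E(S\mid V)|\le1/10$ almost surely. The marginal law of $V$ is unrestricted.

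**Proposition 1.** *Let $\psi_0$ be a test based on $n_0$ independent copies of $(V,W)$, with level $\alpha$ under every balanced law. There is a test based on at most $C(\alpha,L)n_0$ copies of $(X,Y)$ that has level $\alpha$ on $\mathcal P_0$. Its power at any labelled alternative is at least that of $\psi_0$ minus $\alpha/2$.*

### 2.2 The conflict test

Think of $R$ factors whose levels are secretly good or bad. A positive response names a factor that is at a bad level. One kind of negative response declares that all factors are at good levels. If both can occur at the same covariate value, their claims contradict each other. The contradiction is visible in two observations that share the level of a *single* factor. Predicting the sign, however, can require knowledge of *many* factors.

Formally, let $k$ be a power of two and write $V=(V_1,\dots,V_R)$, with $V_l=(C_l,B_l)\in[k]\times\mathbb F_2$. The parameter $\theta$ consists of $R$ arbitrary functions $\theta_l:[k]\to\mathbb F_2$. Set $z_l=\theta_l(C_l)+B_l$, so that $z$ is uniform on $\mathbb F_2^R$. Fix $r\ge1$ and $\phi:\mathbb F_2^R\to[-1,1]$ such that

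$$\phi(0)=-1,\qquad \hat\phi(I):=\mathbb E\{\phi(z)(-1)^{\sum_{l\in I}z_l}\}=0\quad\text{for }|I|<r. \tag{3}$$

There are $R$ positive labels $1,\dots,R$ and two negative labels $0,*$. Under $P_\theta$, draw $S\in\{-1,1\}$ with conditional mean $\phi(z)$.

- If $S=1$, choose $W$ uniformly from $\{l:z_l=1\}$.
- If $S=-1$, set $W=0$ when $z=0$, and $W=*$ otherwise.

The test uses $K$ blocks, each with two halves of size $n_1=\lceil 8R2^R\sqrt{2k}\rceil$. A block has a *conflict* if, for some $l$, an observation in its first half with label $0$ and an observation in its second half with label $l$ share the value of $V_l$. Reject if no block has a conflict and the overall frequency of label $0$ is at least $2^{-R-1}$.

**Proposition 2.** *For $K=K(\alpha)$ large enough, this test has level $\alpha$ under every balanced law and power at least $1-\alpha/2$ at every $P_\theta$. Moreover, for all $N\ge1$,*

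$$\mathcal S_N(\mathcal A)\le36N(N/k)^r .$$

### 2.3 The Bell test

A more informative response can keep the sign hidden even after every factor level has been seen many times. Write

$$V=(C,T,U,B)\in[k]\times\{1,2\}\times\mathbb F_2^t\times\mathbb F_2 .$$

Use $2^t$ labels of each sign, written $W=(S,A)$ with $A\in\mathbb F_2^t$. For any observation, define $Q\in\mathbb F_2$ by $S=(-1)^{Q+B}$.

The parameter $\theta$ assigns to each $c\in[k]$ arbitrary vectors $a_c,b_c\in\mathbb F_2^t$ and an arbitrary matrix $\Gamma_c\in\mathbb F_2^{t\times t}$. Under $P_\theta$,

$$(Q,A)=\begin{cases}\big(a_C^\top U,\ \Gamma_C^\top U\big),&T=1,\\[2pt] \big(b_C^\top U,\ (\Gamma_C+a_Cb_C^\top)U\big),&T=2.\end{cases}$$

Two observations *match* if $C=C'$, $T=1$ and $T'=2$. Under every $P_\theta$, matching observations satisfy

$$A^\top U'+U^\top A'=QQ'\quad\text{in }\mathbb F_2. \tag{4}$$

The test uses $K$ blocks, each with two halves of size $\lceil2\sqrt k\rceil$. A block is *active* if an observation in its first half matches one in its second half. Reject if at least $K/8$ blocks are active and (4) holds for the first matching pair in every active block.

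**Proposition 3.** *For $K=K(\alpha)$ large enough, this test has level $\alpha$ under every balanced law and power at least $1-\alpha/2$ at every $P_\theta$. Moreover, for all $N\ge1$,*

$$\mathcal S_N(\mathcal A)\le72Nk\,e^{N/(2k)}\,2^{-t}.$$

## 3 Theory

### 3.1 Lower bounds

Call a family *$n$-detectable* if some test based on $n$ observations has level $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha$ at each member. All families in this subsection are finite and consist of labelled alternatives, so they have uniform covariates and satisfy (2). They also have $\tau_P\ge1/4$. The constants $c,C>0$ depend only on $\alpha$ and $L$, and in Theorem 1(b) also on $r$.

**Theorem 1 (Bounded densities and discrete responses).** *For all $n\ge C$, the following hold.*

*(a) There is an $n$-detectable family $\mathcal A$, in which the conditional Lebesgue density of $Y$ is at most 16, such that*

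$$\mathcal S_N(\mathcal A)\le36e^{-\sqrt{\log n}/2}\qquad\text{for all }N\le n^2e^{-C\sqrt{\log n}}.$$

*(b) For fixed $r\ge2$, there is an $n$-detectable family $\mathcal A$, in which $Y$ takes $2r+4$ values, such that $\mathcal S_N(\mathcal A)\le CN^{r+1}/n^{2r}$ for all $N$.*

**Theorem 2 (Large densities).** *For all $n\ge C$ and $M\ge n^8$, there is an $n$-detectable family $\mathcal A$, in which the conditional Lebesgue density of $Y$ is at most $M$, such that*

$$\mathcal S_N(\mathcal A)\le CM^{-1/10}\qquad\text{for all }N\le c\,n^2\log M .$$

When $\mathcal S_N(\mathcal A)\to0$, every sequence of hunters has a sequence of alternatives along which $\sqrt N\Lambda_P(\hat h)\to0$ in probability. Wherever the expansion of Dhawan et al. applies, the power of the DST along that sequence tends to its level. By Theorem 1(b), this already happens for an eight-valued response when $N=o(n^{4/3})$. Fixing $n$ and increasing $M$ in Theorem 2 shows that no function of $n$ alone bounds the sample size needed for hunting.

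Updating the hunted function after every observation does not help.

**Corollary 1 (Sequential hunting).** *Let $\mathcal A$ be a finite family of labelled alternatives. Suppose a test based on $N$ observations has level $\alpha'$ for every process in which $X_i$ is uniform and independent of the past, $|Y_i|\le1$, and*

$$\mathbb E(Y_i\mid X_i,D_1,\dots,D_{i-1})=0 .$$

*Then its average power over $\mathcal A$ is at most $\alpha'+C\sqrt{\mathcal S_N(\mathcal A)}$, for an absolute constant $C$.*

This covers, for example, the test that rejects when $\prod_i\{1+\hat h_{i-1}(X_i)Y_i\}$ reaches $1/\alpha'$, for any functions $|\hat h_{i-1}|\le1$ learned from the past.

### 3.2 Upper bound

We now allow any covariate space and any linear class $\mathcal F$. Write $\|\cdot\|_P$ for the norm of $L^2(P_X)$.

**Assumption 1.** The class $\mathcal A$ is finite. There are $c\in(0,1]$, $M\ge2$ and a probability measure $\mu$ on $[-1,1]$ such that, for every $P\in\mathcal A$:

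1. $|f_P^*|\le1$ and $\operatorname{Var}_P(Y\mid X)\ge c$;
2. the conditional law of $Y$ given $X$ has a $\mu$-density bounded by $M$.

The second condition holds if $Y$ takes $M$ fixed values, or if it has conditional Lebesgue density at most $M/2$.

**Theorem 3 (Hunting from a test).** *Suppose Assumption 1 holds and $\alpha<1/8$. Let $\psi$ be a test based on $n$ observations with power at least $1-\alpha$ on $\mathcal A$. Suppose $\psi$ has level $\alpha$ at every law with $|Y|\le1$ that has covariate law $P_X$ and regression function $f_P^*$ for some $P\in\mathcal A$.*

*There is $C=C(\alpha,c)$ with the following property. If $N\ge Cn^2\log M$, and some estimator $\tilde f$ based on $N$ observations satisfies*

$$\max_{P\in\mathcal A}\mathbb E_P\|\tilde f-f_P^*\|_P^2\le\frac1{Cn}, \tag{5}$$

*then some hunter based on $2N$ observations satisfies*

$$\min_{P\in\mathcal A}\ \mathbb P_P\Big\{\Lambda_P(\hat h)\ge\frac{c}{200\sqrt n}\Big\}\ge1-8\alpha .$$

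The constant does not depend on $|\mathcal A|$. The resulting shift $\sqrt N\Lambda_P(\hat h)$ is at least of order $\sqrt{n\log M}$. Since $N\ge n^2$, condition (5) follows for large $N$ from a mean squared error of $o(N^{-1/2})$, which is the usual fourth-root condition.

The families in Theorems 1 and 2 satisfy these assumptions with $\tilde f=0$ and $c=1/64$. The worst-case exponent for densities bounded by 16 is therefore exactly 2. For $M\ge n^8$, the order $n^2\log M$ is exact.

## 4 Discussion

The score equations characterise a conditional mean model, but searching for a violated equation need not be an efficient way to test it. The null also implies inequalities involving the rest of the conditional distribution. Under the conditions of Theorem 3 with $M$ fixed, using these can reduce the required sample size to nearly its square root, and no further.

These are worst-case results. The alternatives are rough, have a fixed effect size, and are built together with the tests that detect them. We make no claim of a gap for smooth or local alternatives, or for other losses. The bounds on $\mathcal S_N$ apply to each split of a multi-split procedure, but we have not analysed its calibration by subsampling. The hunter in Theorem 3 depends on $\mathcal A$ and need not be efficiently computable. Using it in a feasible DST also requires the debiasing conditions of Dhawan et al.

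Two quantitative questions remain open: whether the factor $e^{C\sqrt{\log n}}$ in Theorem 1(a) can be removed, and what the exact exponent is for a fixed number of response values.

## Appendix A. Proofs relating to Section 2

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to uniform $X$. For a labelled alternative, $\xi=h-m_h$ does not depend on $\theta$. By (2), $\operatorname{Var}(Y\xi)\ge\|\xi\|^2/64$, so

$$\Lambda_P(h)^2\le36\,\langle\sigma,\xi\rangle^2/\|\xi\|^2 . \tag{6}$$

### A.1 Lemmas

**Lemma S1.** *Take independent samples of size $n_1$ from laws $p$ and $p'$ on $[q]\cup\{\dagger\}$. If $\sum_{v\in[q]}\min(p_v,p'_v)\ge\sqrt q/n_1$, the samples share a value in $[q]$ with probability at least $1/4$.*

*Proof.* By randomly replacing observations with $\dagger$, we may assume that both laws give mass $u_v=\min(p_v,p_v')$ to each $v\in[q]$. If some $u_v\ge1/n_1$, both samples contain $v$ with probability at least $(1-e^{-1})^2>1/4$.

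Otherwise, let $Z$ count the pairs, one from each sample, with a common value in $[q]$. Then $\mathbb EZ=n_1^2\sum u_v^2\ge1$ by Cauchy–Schwarz. Also

$$\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ+2n_1^3\sum u_v^3\le(\mathbb EZ)^2+3\mathbb EZ\le4(\mathbb EZ)^2 .$$

Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/4$. ∎

### A.2 Proof of Proposition 1

Every member of $\mathcal P_0$ has at least one of the following properties.

- (i) $|\mathbb E(Y\mid V)|\le1/20$ almost surely.
- (ii) Some dyadic square $G$ of side $2^{-J}$ has probability zero or satisfies $|\mathbb E(Y\mid X\in G)|\ge1/40$.

Indeed, for a Lipschitz regression function $f$, (i) holds if $\sup|f|\le1/20$. Otherwise (ii) holds by the choice of $J$. For uniform $X$ and additive $f$, we have $\mathbb E(Y\mid V)=\mathbb EY$, and $|\mathbb EY|>1/20$ implies (ii).

The test has two stages on separate observations, and rejects only if both succeed.

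*Stage 1.* This succeeds if every square contains at least $n'$ observations, and the first $n'$ responses in every square have mean smaller than $1/80$ in absolute value. Under (ii), Chebyshev's inequality bounds the success probability by $6400/n'$. Under a labelled alternative, each square has probability $4^{-J}$ and conditional mean zero. We can therefore choose $n'$ and the sample size, depending only on $\alpha$ and $J$, so that success has probability at most $\alpha$ under (ii) and at least $1-\alpha/4$ under labelled alternatives.

*Stage 2.* Take $\lceil8n_0/\alpha\rceil$ observations. If $|Y|\in E$, set $Y'=Y$. Otherwise draw $Y'\in\{-1,1\}$ with conditional mean $Y$. Retain each observation with probability $|Y'|\ge1/2$, and give it the label of $Y'$. The stage succeeds if at least $n_0$ observations are retained and $\psi_0$ rejects on the first $n_0$.

In an infinite sequence of observations, the retained ones are i.i.d., and

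$$\mathbb E(S\mid V,\text{retained})=\frac{\mathbb E(Y\mid V)}{\mathbb E(|Y'|\mid V)} .$$

Under (i) their law is balanced, so the stage succeeds with probability at most $\alpha$. This proves the level bound.

Under a labelled alternative, the retention probability given $(V,W)$ is $3/4$, so the law of $(V,W)$ is unchanged. The waiting time for $n_0$ retentions has mean at most $2n_0$. By Markov's inequality, too few are retained with probability at most $\alpha/4$. This proves the power bound. ∎

### A.3 Proof of Proposition 2

Put $\rho=2^{-R}$. The total sample size is $n_0=2Kn_1\ge16K/\rho$.

*Power.* Under $P_\theta$, label $0$ implies $z_l=0$ and label $l$ implies $z_l=1$. Since $z_l$ is a function of $V_l$, there are no conflicts. Label $0$ has probability $\rho$. By Chebyshev's inequality, its frequency falls below $\rho/2$ with probability at most $4/(n_0\rho)\le1/(4K)$.

*Level.* Consider a balanced law. If $\mathbb P(W=0)\le\rho/4$, the frequency of label $0$ reaches $\rho/2$ with probability at most $4/(n_0\rho)\le1/(4K)$.

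Otherwise, write $p_w(V)=\mathbb P(W=w\mid V)$. Balance gives $p_0\le0.55$ and $\sum_{l=1}^Rp_l\ge0.45$, so

$$\sum_{l=1}^R\min(p_0,p_l)\ge\min\Big(p_0,\sum_{l=1}^Rp_l\Big)\ge\frac{p_0}2 .$$

Taking expectations, some $l$ satisfies

$$\sum_v\min\{\mathbb P(V_l=v,W=0),\,\mathbb P(V_l=v,W=l)\}\ge\mathbb E\min(p_0,p_l)\ge\frac\rho{8R}\ge\frac{\sqrt{2k}}{n_1}.$$

By Lemma S1 with $q=2k$, each block has a conflict with probability at least $1/4$. The test thus rejects with probability at most $(3/4)^K$.

*Hunting.* The bound follows at once from (6) if $N>k$, so assume $N\le k$. Draw $\theta$ uniformly. Let $\mathcal H$ be generated by the hunter's data and randomness, together with every value $\theta_l(c)$ for which $C_l=c$ occurs in the data. The likelihood depends only on these revealed values. Given $\mathcal H$, the remaining entries of $\theta$ are therefore independent and uniform.

Let $e_l(c)=(-1)^{\theta_l(c)}$, viewed as a vector in $\mathbb R^k$. The matrix $\Sigma_l=\mathbb E(e_le_l^\top\mid\mathcal H)$ is block diagonal. It has a rank-one block of size at most $N$ with entries $\pm1$, and an identity block. Its operator norm is thus at most $N$.

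For $I\subseteq[R]$, treat the hunted $\xi$ as fixed and set

$$\xi_I(c_I)=\mathbb E\{\xi(X)(-1)^{\sum_{l\in I}B_l}\mid C_I=c_I\}.$$

Bessel's inequality gives $\sum_I\|\xi_I\|^2\le\|\xi\|^2$. Expanding $\sigma=\phi(z)$ and using (3),

$$\langle\sigma,\xi\rangle=\sum_{|I|\ge r}\hat\phi(I)\Big\langle\xi_I,\prod_{l\in I}e_l(C_l)\Big\rangle .$$

Now $\sum_I\hat\phi(I)^2\le1$, and the $e_l$ are conditionally independent. Viewing $\xi_I$ as a vector indexed by $[k]^I$, Cauchy–Schwarz gives

$$\mathbb E(\langle\sigma,\xi\rangle^2\mid\mathcal H)\le\sum_{|I|\ge r}k^{-2|I|}\,\xi_I^\top\Big(\bigotimes_{l\in I}\Sigma_l\Big)\xi_I\le\sum_{|I|\ge r}\Big(\frac Nk\Big)^{|I|}\|\xi_I\|^2\le\Big(\frac Nk\Big)^r\|\xi\|^2 .$$

The claim follows from (6). ∎

### A.4 Proof of Proposition 3

*Power.* Under $P_\theta$, identity (4) always holds. By Lemma S1 with $q=k$ and $p_c=p'_c=1/(2k)$, each block is active with probability at least $1/4$. For large $K$, at least $K/8$ blocks are active with probability at least $1-\alpha/2$.

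*Level.* Take a balanced law and condition on all the strings $V$. This fixes the active blocks and their selected pairs, and leaves the labels independent. For one selected pair, put $F=A^\top U'$ and $F'=U^\top A'$. Then $(Q,F)$ is independent of $(Q',F')$. Each of $Q,Q'$ takes both values with probability at least $0.45$.

For $q\in\{0,1\}$, draw $F_q$ from the law of $F$ given $Q=q$, and draw $F'_q$ similarly. Make these four draws independent of each other and of $(Q,Q')$. Then $(Q,F_Q,Q',F'_{Q'})$ has the law of $(Q,F,Q',F')$. The four equations

$$F_q+F'_{q'}=qq',\qquad q,q'\in\{0,1\},$$

sum to $0=1$ in $\mathbb F_2$, so at least one is false. Hence (4) fails with probability at least $0.45^2>1/5$. The test rejects with probability at most $(4/5)^{K/8}$.

*Hunting.* Draw $\theta$ uniformly. Its posterior is uniform on the parameters consistent with the observed labels. Fix $c$ and drop it from the notation. Suppose that $(a,b)$ and $(\tilde a,\tilde b)$ both reproduce the observed values of $Q$ for this $c$, and put

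$$\tilde\Gamma=\Gamma+(a+\tilde a)b^\top .$$

For an observed $U$ with $T=1$, we have $(a+\tilde a)^\top U=0$, so $\tilde\Gamma^\top U=\Gamma^\top U$. For an observed $U$ with $T=2$, we have $(b+\tilde b)^\top U=0$, so

$$(\tilde\Gamma+\tilde a\tilde b^\top)U=(\Gamma+ab^\top)U .$$

The map $\Gamma\mapsto\tilde\Gamma$ is a bijection, so the two pairs admit equally many consistent matrices. The posterior of $(a,b)$ is therefore uniform subject only to the linear equations given by the observed values of $Q$.

For $g=(c,1)$ write $v_g=a_c$, and for $g=(c,2)$ write $v_g=b_c$. Let $N_g$ count the observations with $(C,T)=g$. We have shown that each value of $v_g$ has posterior probability at most $2^{N_g-t}$. The functions

$$\chi_{g,v}=\sqrt{2k}\,\mathbf 1\{(C,T)=g\}(-1)^{v^\top U+B}$$

are orthonormal, and $\sigma=(2k)^{-1/2}\sum_g\chi_{g,v_g}$. Let $\mathcal H$ be generated by the hunter's data and randomness. By Cauchy–Schwarz and Bessel's inequality,

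$$\mathbb E(\langle\sigma,\xi\rangle^2\mid\mathcal H)\le\sum_g2^{N_g-t}\sum_v\langle\chi_{g,v},\xi\rangle^2\le\|\xi\|^2\max_g2^{N_g-t}.$$

Each $N_g$ is binomial with parameters $N$ and $1/(2k)$, so $\mathbb E\max_g2^{N_g}\le2k\,e^{N/(2k)}$. The claim follows from (6). ∎

## Appendix B. Proofs of results in Section 3

### B.1 Lemmas

We use the following consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.22): a real polynomial $q$ of degree at most $r$ on the uniform discrete cube satisfies $\|q\|_2\le e^r\|q\|_1$.

**Lemma S2.** *For $r\ge1$ and $R=32r$, there is $\phi:\mathbb F_2^R\to[-1,1]$ satisfying (3) and $\mathbb E\phi^2\ge1/2$, with $\phi(z)=-1$ whenever $z$ has fewer than $R/4$ ones.*

*Proof.* Let $G$ be the set of strings with fewer than $R/4$ ones. Hoeffding's inequality gives $\mathbb P(G)\le e^{-R/8}=e^{-4r}$. For $q$ of degree less than $r$,

$$\mathbb E|q|\mathbf 1_G\le e^{-2r}\|q\|_2\le e^{-r}\|q\|_1\le\tfrac12\|q\|_1 .$$

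Hence $|\mathbb Eq\mathbf 1_G|\le\mathbb E|q|\mathbf 1_{G^c}$. The functional $q\mathbf 1_{G^c}\mapsto\mathbb Eq\mathbf 1_G$ is thus well defined on a subspace of $L^1(G^c)$, with norm at most one. By the Hahn–Banach theorem, it is represented by a function $\phi$ on $G^c$ with $|\phi|\le1$. Setting $\phi=-1$ on $G$ gives (3).

The functions $\phi$ with $|\phi|\le1$, $\phi=-1$ on $G$ and property (3) therefore form a nonempty polytope. Choose an extreme point. Its number of coordinates in $(-1,1)$ is at most the number of orthogonality constraints, which is $\sum_{j<r}\binom Rj\le2^{R-1}$. Thus $\mathbb E\phi^2\ge1/2$. ∎

Write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ for the squared Hellinger distance.

**Lemma S3.** *Let $p$ be a law on $[-1,1]$ with mean $g$ and variance $v\ge c$, where $c\in(0,1]$.*

*(a) For each $f\in[-1,1]$, some law $q$ on $[-1,1]$ has mean $f$ and $H^2(p,q)\le8(f-g)^2/c^2$.*

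*(b) Some law $q$ on $[-1,1]$ has mean zero and $\mathrm{KL}(p\|q)\le16g^2/c^2$.*

*Proof.* Put $u(y)=(f-g)(y-g)/v$.

(a) If $|f-g|\le c/2$, then $dq=(1+u)\,dp$ is a law with mean $f$, and $H^2\le\int u^2dp\le(f-g)^2/c$. Otherwise take the law on $\{-1,1\}$ with mean $f$, and use $H^2\le2$.

(b) Set $f=0$. If $|g|\le c/4$, use the same tilt. Then $|u|\le1/2$, so $-\log(1+u)\le-u+u^2$ and $\mathrm{KL}(p\|q)\le g^2/c$. Otherwise let $q$ be the average of $p$ and its reflection about zero, for which $\mathrm{KL}(p\|q)\le\log2$. ∎

### B.2 Proof of Theorem 1

By Propositions 1 and 2, the family of Section 2.2 is $n$-detectable if $C_1R2^R\sqrt k\le n$, where $C_1=C_1(\alpha,L)\ge1$. Let $k$ be the largest power of two satisfying this.

(a) Take $r=\lceil\sqrt{\log n}\rceil$, $R=32r$ and $\phi$ from Lemma S2. Each positive label has length $1/(4R)$ and conditional probability at most $4/R$. Each negative label has length $1/8$. The conditional density is therefore at most 16. Also $\tau_P=(9/16)\mathbb E\phi^2\ge1/4$.

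For large $n$, we have $n\le k\le n^2$ and $k\ge n^2e^{-C_2\sqrt{\log n}}$ for a constant $C_2$. It follows that

$$e^{\sqrt{\log n}/2}\le k^{1/r}\le e^{2\sqrt{\log n}} .$$

If $N\le n^2e^{-(C_2+2)\sqrt{\log n}}$, then $N/k\le k^{-1/r}$. Proposition 2 gives $\mathcal S_N\le36N/k\le36e^{-\sqrt{\log n}/2}$.

(b) Take $R=r$ and $\phi(z)=-(-1)^{z_1+\dots+z_r}$, and use the discrete version. There are $r+2$ labels with two values each, and $\tau_P=9/16$. Since $k\ge cn^2$, Proposition 2 gives the bound. ∎

### B.3 Proof of Theorem 2

By Propositions 1 and 3, we can choose a power of two $k\in[c_1n^2,n^2]$ for which the family of Section 2.3 is $n$-detectable for every $t$. Choose $t$ with $2^{t+2}\le M<2^{t+3}$. Each label has length $2^{-t-2}$, so the conditional density is at most $M$. Also $\tau_P=9/16$.

For small enough $c$, the condition $N\le cn^2\log M$ implies $N\le kt/2$. Moreover $k^2\le n^4\le M^{1/2}\le2^{(t+3)/2}$. Proposition 3 then gives

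$$\mathcal S_N\le36k^2t\,e^{t/4}2^{-t}\le102\,t\,e^{t/4}2^{-t/2}\le102\,t\,2^{-0.139t}\le CM^{-1/10}. \qquad ∎$$

### B.4 Proof of Corollary 1

Draw $\theta$ uniformly, and let $\bar P$ be the law of the $N$ observations. Let $p_j(\cdot\mid x)$ be the conditional law of $Y_{j+1}$ given $D_1,\dots,D_j$ and $X_{j+1}=x$. Write $g_j(x)$ for its mean. Its variance is at least $1/64$, since it is a mixture of laws with this property.

The function $g_j$ is a hunter. The denominator of (1) is at most $\|h\|$ for labelled alternatives, so

$$\mathbb E\|g_j\|^2=\mathbb E\{Y_{j+1}g_j(X_{j+1})\}=\mathbb E\langle s_{P_\theta},g_j\rangle\le\mathbb E\{|\Lambda_{P_\theta}(g_j)|\,\|g_j\|\}.$$

By Cauchy–Schwarz, $\mathbb E\|g_j\|^2\le\mathcal S_N/N$ for $j<N$.

Define a process $\bar Q$ by drawing each covariate uniformly and replacing $p_j(\cdot\mid x)$ with the mean-zero law from Lemma S3(b). On histories where $p_j$ is undefined, use any mean-zero law. The test has level $\alpha'$ under $\bar Q$. The chain rule gives $\mathrm{KL}(\bar P\|\bar Q)\le16\cdot64^2\,\mathcal S_N$, and Pinsker's inequality completes the proof. ∎

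### B.5 Proof of Theorem 3

The vectors of success probabilities of randomised hunters form a convex subset of $[0,1]^{\mathcal A}$. By the minimax theorem, it suffices to find, for each prior on $\mathcal A$, a hunter with average success probability at least $1-7\alpha$.

Fix a prior, draw $P$ from it, and draw $D_1,D_2,\dots$ independently from $P$. Write $f=f_P^*$ and $g(x)=\mathbb E_P(Y\mid X=x)$. Norms and inner products are those of $L^2(P_X)$. Let $p_j(y\mid x)$ be the $\mu$-density of $Y_{j+1}$ given $D_1,\dots,D_j$ and $X_{j+1}=x$, with $P$ integrated out. It is bounded by $M$ and has variance at least $c$. Let $g_j(x)$ be its mean.

Compute $\tilde f$ from the first $N$ observations and truncate it to $[-1,1]$. Sums over $j$ below run from $N$ to $2N-1$. The hunter is

$$\hat h=\frac1N\sum_ja_j,\qquad a_j=g_j-\tilde f .$$

Set $u=N^{-1}\sum_j\|g_j-f\|^2$, $v=N^{-1}\sum_j\|a_j\|^2$ and $u_0=c^2/(128n)$.

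*Step 1: the test rejects on synthetic responses.* Let $Q_j$ have covariate law $P_X$ and conditional density $p_j$. Put

$$I_j=\mathbb E\log p_j(Y_{j+1}\mid X_{j+1})\in[0,\log M].$$

Compare the law of $(D_1,\dots,D_{j+n})$ with the law obtained by redrawing the last $n$ responses independently from $p_j(\cdot\mid X_i)$.

Expand the true joint conditional density of these $n$ responses by the chain rule. Further conditioning can only increase the expected log density of each term. Conditioning on all the other $j+n-1$ observations, and using exchangeability, bounds each term by $I_{j+n-1}$. The Kullback–Leibler divergence between the two laws is therefore at most $n(I_{j+n-1}-I_j)$. By telescoping, its average over $j$ is at most $n^2\log M/N$.

Given $P$ and $D_1,\dots,D_j$, the synthetic block has law $Q_j^n$. For $C$ large, Pinsker's and Jensen's inequalities give

$$\mathbb E\Big[\frac1N\sum_j\mathbb E_{Q_j^n}\psi\Big]\ge1-2\alpha .$$

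By Markov's inequality, the average in brackets is at least $1/2$ with probability at least $1-4\alpha$.

*Step 2: the predictive means are separated from the null fit.* Applying Lemma S3(a) at each $x$ gives a law $Q'_j$ with covariate law $P_X$, regression function $f$, and $H^2(Q_j,Q_j')\le8\|g_j-f\|^2/c^2$. The test has level $\alpha$ at $Q'_j$. Total variation is at most $H$, and $H^2$ is subadditive over products, so

$$\mathbb E_{Q_j^n}\psi\le\alpha+\sqrt{8n}\,\|g_j-f\|/c .$$

On the event from Step 1, we obtain $\sqrt{8nu}/c\ge1/4$, that is, $u\ge u_0$.

*Step 3: the predictions are calibrated under $P$.* Let $\kappa=1/32$ and

$$Z_j=a_j(X_{j+1})\{Y_{j+1}-g_j(X_{j+1})\},\qquad r_j=\mathbb E\{(1-\kappa Z_j)^{-1}\mid P,D_1,\dots,D_j\}.$$

We have $|Z_j|\le4$ and $\mathbb E(Z_j\mid D_1,\dots,D_j)=0$. Hence both

$$\prod_j(1-\kappa Z_j)\qquad\text{and}\qquad\prod_j\frac{1}{r_j(1-\kappa Z_j)}$$

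are positive with mean one. With probability at least $1-2\alpha$, both are at most $1/\alpha$. Multiplying them then gives $\prod_jr_j\ge\alpha^2$.

Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, and $Z_j^2\le4a_j(X_{j+1})^2$,

$$\log r_j\le\kappa\langle a_j,g-g_j\rangle+8\kappa^2\|a_j\|^2 .$$

On the same event, therefore,

$$\frac1N\sum_j\langle a_j,g-g_j\rangle\ge-\frac v4-\frac{64\log(1/\alpha)}N. \tag{7}$$

*Step 4: conclusion.* For $C$ large, $64\log(1/\alpha)/N\le u_0/32$. By (5) and Markov's inequality, we also have $\|\tilde f-f\|^2\le u_0/32$ with probability at least $1-\alpha$. All the events above hold together with probability at least $1-7\alpha$. On their intersection,

$$v\ge u/2-\|\tilde f-f\|^2\ge u_0/4 .$$

Furthermore,

$$\langle a_j,g_j-f\rangle=\|a_j\|^2+\langle a_j,\tilde f-f\rangle\ge\tfrac34\|a_j\|^2-\|\tilde f-f\|^2 .$$

Averaging over $j$, adding (7) and recalling that $s_P=g-f$, we get

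$$\langle\hat h,s_P\rangle\ge v/2-u_0/16\ge v/4 .$$

This is the numerator of $\Lambda_P(\hat h)$, because $s_P$ is orthogonal to $\mathcal F$. Since $|\varepsilon|\le2$, the denominator is at most $2\|\hat h\|\le2\sqrt v$. It is positive because $\operatorname{Var}_P(Y\mid X)\ge c$ and $\hat h\notin\mathcal F$. Thus

$$\Lambda_P(\hat h)\ge\frac{\sqrt v}8\ge\frac{\sqrt{u_0}}{16}\ge\frac c{200\sqrt n}. \qquad ∎$$

## References

Aimoldin, A., Chen, Y., Mussabayeva, A. and Liu, X. (2026). Detecting a shift is not enough: exact minimax limits of linear representation repair. arXiv:2610.08069.

Blom, R. (1984). An optimal class of symmetric key generation systems. *EUROCRYPT*.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Brandão, F. and Harrow, A. (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.

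Clauser, J., Horne, M., Shimony, A. and Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A. and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.

Dhawan, A., Guo, F. R. and Shah, R. D. (2026). The debiased score test: hunt-and-test for semiparametric hypotheses. arXiv:2607.28861.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC* TR00-020.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *Journal of the Royal Statistical Society, Series B* 87.

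Jacobovic, R. (2021). Simple sufficient condition for inadmissibility of Moran's single-split test. arXiv:2103.11205.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics* 52.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Moran, P. A. P. (1973). Dividing a sample into two parts: a statistical dilemma. *Sankhyā A* 35.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.

Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics* 24.

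Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning* 141.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Yao, A. C. (1982). Theory and applications of trapdoor functions. *FOCS*.
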